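\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, bm, bbm, enumitem, natbib}
\allowdisplaybreaks

\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbG}{\mathbbm{G}}
\newcommand{\bbg}{\mathbbm{g}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\bf A short proof of consistency for time series segmentation
under factor-adjusted vector autoregressive models}
\author{Claude}
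\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor-adjusted vector autoregressive (VAR) models describe high-dimensional time series in which a few factors coexist with sparse idiosyncratic dynamics. Cho, Maeng, Eckley and Fearnhead showed that their two-stage method, FVARseg, consistently estimates the number and the locations of the change points in both latent components. We give a short, self-contained proof of this result. Its only probabilistic step is one deviation bound, derived from classical inequalities for independent sums. Both stages are then localised by the triangle inequality, and the factor adjustment is controlled by a three-term matrix identity, so no eigenvector perturbation theory is used. The proof dispenses with the separation conditions on individual eigenvalues and sharpens the localisation rates under heavy tails. We also show by example that three details of the original statements cannot be taken literally.
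\end{abstract}

\noindent{\it Keywords: data segmentation, moving sum, factor model, vector autoregression, Bartlett estimator}

\section{Introduction}

Vector autoregressive (VAR) models are usually fitted to high-dimensional time series under sparsity, which becomes more plausible once common factors have been removed \citep{fnets}. \citet{cmef}, henceforth CMEF, allow both the factor-driven and the VAR components to undergo structural changes. Their method, FVARseg, belongs to the family of moving sum procedures \citep{ek, kr, cc}. Its consistency is established in three steps: segmentation of the factor-driven component, estimation of its autocovariances (ACV), and segmentation of the VAR component (their Theorems~4.1--4.3).

The original proof is long. It imports a series of concentration results for locally stationary processes from \citet{zw}. It localises the changes by tracking the leading eigenvector of a matrix-valued moving sum with the Davis--Kahan theorem \citep{yws}, and it treats the factor adjustment through a chain of lemmas on eigenvalues and eigenvectors. We know of no other proof. We prove all three theorems without these tools and without using any lemma of CMEF. The simplifications, and their origins, are as follows.

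\paragraph{A single deviation bound.}
The Bartlett estimator is an average of block periodograms, which is how \citet{bartlett} motivated it; see \citet{lamperski} for non-asymptotic bounds on block periodogram estimators. Spectral and ACV estimators are therefore both sums of products of two linear forms. We reduce these to independent sums by colouring a dependency graph, as in \citet{janson}, and handle heavy tails by truncation, as in \citet{fn}. The resulting Proposition~\ref{prop:dev} is uniform over intervals, so it also covers the data-dependent segments.

\paragraph{Localisation in an arbitrary norm.}
Near a change point, a moving sum is a shrunken copy of its value at the change point, plus a small remainder. The triangle inequality turns this into the localisation rates of both stages (Lemma~\ref{lem:peak}). This way of analysing the maximiser of a seminorm goes back to work on cumulative sums by \citet{duembgen} and \citet{bwz}.

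\paragraph{Factor adjustment without eigenvectors.}
Element-wise bounds for principal components are commonly deduced from bounds on eigenvectors \citep{fwz}. Instead, we write the rank-$q$ truncation of $\mbf A$ as $\mbf A f(\mbf A) \mbf A$ with $f$ Lipschitz. The known fact that such $f$ is also Lipschitz in the Frobenius norm \citep{kittaneh} then suffices (Lemma~\ref{lem:trunc}).

\medskip
The feasibility argument for the $\ell_1$-regularised estimator \citep{cll} and the induction over the iterations of Stage~2 are retained from CMEF. Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the method, and Section~\ref{sec:theory} states the results. Appendix~\ref{sec:pf} contains the complete proof. Appendix~\ref{sec:ex}, on which the proof does not depend, justifies the three corrections listed in Remark~\ref{rem:read}.

\paragraph{Notation.}
For a matrix, $\vert \cdot \vert_1$, $\vert \cdot \vert_2$ and $\vert \cdot \vert_\infty$ are the element-wise norms and $\Vert \cdot \Vert$ is the spectral norm, while $\Vert \cdot \Vert_1$ and $\Vert \cdot \Vert_\infty$ are the largest absolute column and row sums. For a random variable, $\Vert \cdot \Vert_r$ is the $L^r$-norm. Intervals consist of integers, and $\iota = \sqrt{-1}$. Limits are taken as $n, p \to \infty$. We write $a \lesssim b$ if $a \le Cb$ for large $n$ and $p$, where $C$ depends only on the constants in the model and the assumptions. In particular, $C$ never depends on the tuning constant $M$ below.

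\section{Piecewise stationary factor-adjusted VAR model}
\label{sec:model}

\subsection{Model}

The data are $\mbf X_t = \bm\chi_t + \bm\xi_t \in \mathbb{R}^p$, $1 \le t \le n$. Given $0 = \theta_{\chi, 0} < \ldots < \theta_{\chi, K_\chi + 1} = n$, we have $\bm\chi_t = \bm\chi^{[k]}_t$ on $(\theta_{\chi, k}, \theta_{\chi, k + 1}]$. Likewise $\bm\xi_t = \bm\xi^{[k]}_t$ on $(\theta_{\xi, k}, \theta_{\xi, k + 1}]$ for $0 \le k \le K_\xi$. The stationary pieces are
\begin{align*}
\bm\chi^{[k]}_t &= \sum_{\ell \ge 0} \mbf B^{[k]}_\ell \mbf u_{t - \ell}, \\
\bm\xi^{[k]}_t &= \sum_{\ell = 1}^d \mbf A^{[k]}_\ell \bm\xi^{[k]}_{t - \ell} + (\bm\Gamma^{[k]})^{1/2} \bm\vep_t
= \sum_{\ell \ge 0} \mbf D^{[k]}_\ell (\bm\Gamma^{[k]})^{1/2} \bm\vep_{t - \ell}.
\end{align*}
Here $\bm\Gamma^{[k]}$ is positive definite, $\bm\chi^{[k]}_t$ loads on $q_k$ of the $q$ coordinates of $\mbf u_t$, and $d$ and $q$ are fixed. Each of the arrays $\{u_{jt}\}$ and $\{\vep_{it}\}$ is i.i.d.\ with mean zero and unit variance, and the two are uncorrelated. As in the proofs of CMEF, the vectors $\mbf z_t = (\mbf u_t^\top, \bm\vep_t^\top)^\top$ are independent over $t$.

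Let $\bm\Gamma^{[k]}_\chi(\ell) = \E(\bm\chi^{[k]}_{t - \ell} (\bm\chi^{[k]}_t)^\top)$ and $\bm\Sigma^{[k]}_\chi(\omega) = (2\pi)^{-1} \sum_{\ell \in \Z} \bm\Gamma^{[k]}_\chi(\ell) e^{-\iota \ell \omega}$. We write $\bm\Gamma_{\chi, t}$ and $\bm\Sigma_{\chi, t}$ for these functions on the segment containing $t$, and use the same notation for $\xi$.

\subsection{Assumptions}

From Assumptions~2.2--2.3 of CMEF, we keep only the following consequence.

\begin{assum}
\label{a:decay}
There are constants $M_\vep, \Xi > 0$ and $\varsigma > 2$ such that, for all $k$ and $\ell$, we have $\Vert \bm\Gamma^{[k]} \Vert \le M_\vep$ and
\[
\max_{1 \le i \le p} \vert \mbf B^{[k]}_{\ell, i \cdot} \vert_2 \vee \Vert \mbf D^{[k]}_\ell \Vert_1 \vee \Vert \mbf D^{[k]}_\ell \Vert_\infty \le \Xi (1 + \ell)^{-\varsigma}.
\]
\end{assum}

\section{Methodology}
\label{sec:method}

FVARseg uses a bandwidth $G$, the windows $I_v = (v - G, v]$, an integer $m \asymp G^\beta$ with fixed $\beta \in (0, 1)$, and the frequencies $\omega_l = 2\pi l/(2m + 1)$, $\vert l \vert \le m$. With $K(x) = (1 - \vert x \vert) \vee 0$, define for an interval $I$
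\begin{align*}
\wh{\bm\Gamma}_x(\ell, I) &= \frac{1}{\vert I \vert} \sum_{s, t \in I: \, t - s = \ell} \mbf X_s \mbf X_t^\top, &
\wh{\bm\Sigma}_x(\omega, I) &= \frac{1}{2\pi} \sum_{\vert \ell \vert \le m} K\Big(\frac{\ell}{m}\Big) \wh{\bm\Gamma}_x(\ell, I) e^{-\iota \ell \omega}.
\end{align*}

\subsection{Stage~1: Factor-driven component segmentation}

\subsubsection{Change point detection}

For $G \le v \le n - G$, let
\[
T_{\chi, v}(\omega) = \Vert \wh{\bm\Sigma}_x(\omega, I_{v + G}) - \wh{\bm\Sigma}_x(\omega, I_v) \Vert
\quad \text{and} \quad T_{\chi, v} = \max_{0 \le l \le m} T_{\chi, v}(\omega_l),
\]
the maximum being attained at $\omega(v)$. Given a threshold $\kappa_{n, p}$ and $\eta_\chi \in (0, 1)$, start from $\mc I = \{v: T_{\chi, v} > \kappa_{n, p}\}$. While $\mc I \ne \emptyset$, take as a candidate any $v$ that maximises $T_{\chi, v}$ over $\mc I$. Accept it if $T_{\chi, v} \ge T_{\chi, v'}(\omega(v))$ for all $v' \in (v - \eta_\chi G, v + \eta_\chi G]$, and in either case delete $(v - G, v + G]$ from $\mc I$. The accepted points are $\wh\theta_{\chi, 1} < \ldots < \wh\theta_{\chi, \wh K_\chi}$.

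\subsubsection{Post-segmentation factor adjustment}

These points divide $(0, n]$ into segments $\wh I^{[k]}$, $0 \le k \le \wh K_\chi$. Let $[\mbf A]_q$ retain the terms with the $q$ largest eigenvalues in the spectral decomposition of $\mbf A$, and set
\[
\wh{\bm\Gamma}^{[k]}_\chi(\ell) = \frac{2\pi}{2m + 1} \sum_{\vert l \vert \le m} \big[ \wh{\bm\Sigma}_x(\omega_l, \wh I^{[k]}) \big]_{q_k} e^{\iota \omega_l \ell}.
\]
We put $\wh{\bm\Gamma}_{\chi, t} = \wh{\bm\Gamma}^{[k]}_\chi$ for $t \in \wh I^{[k]}$, and $\wh{\bm\Gamma}_\xi(\ell, I_v) = \wh{\bm\Gamma}_x(\ell, I_v) - G^{-1} \sum_{t \in I_v} \wh{\bm\Gamma}_{\chi, t}(\ell)$.

\subsection{Stage~2: Piecewise VAR process segmentation}

The parameter $\bm\beta^{[k]} = [\mbf A^{[k]}_1, \ldots, \mbf A^{[k]}_d]^\top$ solves the Yule--Walker equation $\bbG^{[k]} \bm\beta^{[k]} = \bbg^{[k]}$. Here the invertible matrix $\bbG^{[k]}$ has blocks $\bm\Gamma^{[k]}_\xi(a - b)$, and $\bbg^{[k]}$ stacks the blocks $\bm\Gamma^{[k]}_\xi(a)$, for $1 \le a, b \le d$. Form $\wh\bbG_v$ and $\wh\bbg_v$ in the same way from $\wh{\bm\Gamma}_\xi(\cdot, I_v)$, and let
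\begin{align*}
\wh{\bm\beta}_v &\in \arg\min \big\{ \vert \bm\beta \vert_1: \ \vert \wh\bbG_v \bm\beta - \wh\bbg_v \vert_\infty \le \lambda_{n, p} \big\}, \\
T_{\xi, v}(\bm\beta) &= \big\vert (\wh\bbG_v \bm\beta - \wh\bbg_v) - (\wh\bbG_{v + G} \bm\beta - \wh\bbg_{v + G}) \big\vert_\infty.
\end{align*}
Given a threshold $\pi_{n, p}$ and $\eta_\xi \in (0, 1]$, start from $v_\circ = G$. Each iteration sets $\wh{\bm\beta} = \wh{\bm\beta}_{v_\circ}$ and finds the first $\check\theta \in [v_\circ, n - G]$ with $T_{\xi, \check\theta}(\wh{\bm\beta}) > \pi_{n, p}$, stopping if there is none. It records a maximiser $\wh\theta$ of $T_{\xi, v}(\wh{\bm\beta})$ over $\check\theta \le v \le (\check\theta + G) \wedge (n - G)$, and moves $v_\circ$ to $(\check\theta + 2G) \wedge \lceil \wh\theta + (1 + \eta_\xi) G \rceil$. The recorded points are $\wh\theta_{\xi, k}$, $1 \le k \le \wh K_\xi$.

\section{Theoretical properties}
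\label{sec:theory}

\subsection{Consistency of Stage~1 of FVARseg}

\begin{assum}
\label{a:tail}
One of the following holds.
\begin{enumerate}[noitemsep, label = (\roman*)]
\item $\E \vert u_{jt} \vert^\nu \vee \E \vert \vep_{it} \vert^\nu \le \mu_\nu$ for some constants $\nu > 4$ and $\mu_\nu$.
\item $u_{jt}$ and $\vep_{it}$ are Gaussian.
\end{enumerate}
\end{assum}

\begin{assum}
\label{a:space}
$G \to \infty$, and all segments of $\bm\chi_t$ and of $\bm\xi_t$ have length at least $2G$.
\end{assum}

We refer to the two options in Assumption~\ref{a:tail} as cases~(i) and~(ii). In case~(i), let
\begin{align*}
\psi_n &= \sqrt{\frac{m \log n}{G}} \vee \frac{m n^{2/\nu} \log^{2 + 2/\nu} G}{G}, &
\vartheta_{n, p} &= \sqrt{\frac{m \log(np)}{G}} \vee \frac{m (np)^{2/\nu} \log^{7/2} p}{G}.
\end{align*}
In case~(ii), each rate consists of its first term only, and is taken to be bounded in any theorem in which it appears (see Remark~\ref{rem:read}). Put $\bar\psi = \psi_n \vee m^{-1} \vee p^{-1}$, $\bm\Delta_{\chi, k}(\omega) = \bm\Sigma^{[k]}_\chi(\omega) - \bm\Sigma^{[k - 1]}_\chi(\omega)$ and $\Delta_{\chi, k} = \max_\omega \Vert \bm\Delta_{\chi, k}(\omega) \Vert$.

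\begin{thm}
\label{thm:one}
Let Assumptions~\ref{a:decay}, \ref{a:tail} and~\ref{a:space} hold, and fix $\eta_\chi \in (0, 1)$ and $\epsilon_0 \in (0, 1/2)$. Let $M$ be a sufficiently large constant and
\[
2Mp\bar\psi < \kappa_{n, p} < \frac{1}{2} \min_{1 \le k \le K_\chi} \Delta_{\chi, k} - Mp\bar\psi.
\]
Then there is a constant $c_0$ such that, with probability tending to one:
\begin{enumerate}[noitemsep, label = (\alph*)]
\item $\wh K_\chi = K_\chi$ and $\max_k \vert \wh\theta_{\chi, k} - \theta_{\chi, k} \vert \le \epsilon_0 G$.
\item $\vert \wh\theta_{\chi, k} - \theta_{\chi, k} \vert \le c_0 \rho^{[k]}_{n, p}$ for every $k$, where
\[
\rho^{[k]}_{n, p} = \Big( \frac{\Delta_{\chi, k}}{p} \Big)^{-2} \times
\begin{cases}
m^{\frac{\nu}{\nu - 2}} (G K_\chi)^{\frac{2}{\nu - 2}} & \text{in case (i)}, \\
m \log(G K_\chi) & \text{in case (ii)}.
\end{cases}
\]
\end{enumerate}
\end{thm}

The factor adjustment requires strong factors. As in the proofs of CMEF, the lower bound is uniform over segments and frequencies.

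\begin{assum}
\label{a:strong}
For some constant $\alpha > 0$ and all $k$ and $\omega$, the $q_k$th largest eigenvalue of $\bm\Sigma^{[k]}_\chi(\omega)$ is at least $\alpha p$.
\end{assum}

\begin{thm}
\label{thm:two}
Add Assumption~\ref{a:strong} to the conditions of Theorem~\ref{thm:one}. Let $\rho_{n, p} = \max_k (\epsilon_0 G \wedge \rho^{[k]}_{n, p})$, with $\rho_{n, p} = 0$ if $K_\chi = 0$. With probability tending to one,
\[
\max_{0 \le k \le K_\chi} \max_{0 \le \ell \le d} \big\vert \wh{\bm\Gamma}^{[k]}_\chi(\ell) - \bm\Gamma^{[k]}_\chi(\ell) \big\vert_\infty
\lesssim \zeta_{n, p} := \vartheta_{n, p} \vee \frac{1}{m} \vee \frac{\rho_{n, p}}{G} \vee \frac{1}{\sqrt p}.
\]
\end{thm}

\subsection{Consistency of Stage~2 of FVARseg}

Let $\lambda_{n, p} = M (1 + \max_k \Vert \bm\beta^{[k]} \Vert_1) \zeta_{n, p}$ for a sufficiently large constant $M$, and let $\bm\Delta_{\xi, k} = \bbG^{[k]} (\bm\beta^{[k]} - \bm\beta^{[k - 1]})$.

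\begin{assum}
\label{a:size}
$\max_{1 \le k \le K_\xi} (1 \vee \Vert \bbG^{[k]} (\bbG^{[k - 1]})^{-1} \Vert_\infty) \lambda_{n, p} / \vert \bm\Delta_{\xi, k} \vert_\infty \to 0$.
\end{assum}

\begin{thm}
\label{thm:three}
Add Assumption~\ref{a:size} to the conditions of Theorem~\ref{thm:two}. Fix $\eta_\xi \in (0, 1]$ and let $2\lambda_{n, p} < \pi_{n, p} < \frac{1}{2} \min_k \vert \bm\Delta_{\xi, k} \vert_\infty$. Then there is a constant $c_0$ such that, with probability tending to one:
\begin{enumerate}[noitemsep, label = (\alph*)]
\item $\wh K_\xi = K_\xi$ and $\max_k \vert \wh\theta_{\xi, k} - \theta_{\xi, k} \vert \le \epsilon_0 G$.
\item $\vert \wh\theta_{\xi, k} - \theta_{\xi, k} \vert \le c_0 \varrho^{[k]}_{n, p}$ for every $k$ such that $(\theta_{\xi, k} - 2G, \theta_{\xi, k} + 2G]$ contains no change point of $\bm\chi_t$, where
\[
\varrho^{[k]}_{n, p} = \frac{1 + \max_j \Vert \bm\beta^{[j]} \Vert_1}{\vert \bm\Delta_{\xi, k} \vert_\infty^2} \times
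\begin{cases}
(G K_\xi p)^{\frac{2}{\nu - 2}} \log^{\frac{3\nu}{\nu - 2}} p & \text{in case (i)}, \\
\log(G K_\xi p) & \text{in case (ii)}.
\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{rem}
The rates above are those of CMEF. We do not assume that the leading eigenvalue of $\bm\Delta_{\chi, k}(\omega)$ is isolated, or that the non-zero eigenvalues of $\bm\Sigma^{[k]}_\chi(\omega)$ are separated (their Assumptions~4.2~(i) and~2.1). In case~(i), the bounds~\eqref{eq:rate:one} and~\eqref{eq:rate:two} that we actually prove are sharper: up to logarithms, the exponent $2/(\nu - 2)$ becomes $2/\nu$.
\end{rem}

\begin{rem}
\label{rem:read}
We depart from the wording of CMEF in three places. For each, Appendix~\ref{sec:ex} gives an example in which the literal version is false.
\begin{enumerate}[noitemsep, label = (\roman*)]
\item We take $\eta_\chi \in (0, 1)$, as in the definition of Stage~1 in their Section~3.1.1. Their theorem and pseudocode also list the endpoint $\eta_\chi = 1$.
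\item Their Assumption~4.4 has the column sum norm of $\bbG^{[k]} (\bbG^{[k - 1]})^{-1}$. Their argument, like ours, requires the row sum norm.
\item In case~(ii) we exclude diverging error rates. This is automatic in Theorem~\ref{thm:one} if $K_\chi \ge 1$ and in Theorem~\ref{thm:three} if $K_\xi \ge 1$, and their proof of Theorem~\ref{thm:two} uses a lemma that requires the rate to vanish. Without this restriction, our proofs apply with $\psi_n \vee \psi_n^2$ and $\vartheta_{n, p} \vee \vartheta_{n, p}^2$ as the rates.
\end{enumerate}
\end{rem}

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{sec:pf}

We drop the subscripts $n, p$ from $\kappa$, $\lambda$, $\rho$ and $\zeta$. We use three classical inequalities for independent variables $Y_1, \ldots, Y_N$ and $r \ge 2$.
\begin{enumerate}[label = (I\arabic*)]
\item \label{i:bern} {\it Bernstein} \citep[Theorems~2.3 and~2.10]{blm}. If $\E \vert Y_j \vert^k \le k! \, C^k \tau^{k - 2}$ for all integers $k \ge 2$, then $\Vert \sum_j (Y_j - \E Y_j) \Vert_r \le C' (\sqrt{rN} + r\tau)$, where $C'$ depends only on $C$.
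\item \label{i:ros} {\it Rosenthal} \citep{rosenthal}. If $Y_j \ge 0$, then $\Vert \sum_j Y_j \Vert_r \le C_r \{ \sum_j \E Y_j + (\sum_j \E Y_j^r)^{1/r} \}$.
\item \label{i:nem} {\it Nemirovski}. If $\E Y_j = 0$ and $\vert c_{fj} \vert \le 1$, then for a universal constant $C$,
\[
\Big\Vert \max_{1 \le f \le F} \Big\vert \sum_j c_{fj} Y_j \Big\vert \Big\Vert_r \le C \sqrt{r + \log F} \Big( \sum_j \Vert Y_j \Vert_r^2 \Big)^{1/2}.
\]
To obtain this form, symmetrise, apply Khintchine's inequality with exponent $r + \log F$ given the $Y_j$, and use Minkowski's inequality in $L^{r/2}$.
\end{enumerate}

\subsection{Preliminary lemmas}

Set $\mbf X_t = \mbf 0$ for $t \notin (0, n]$. By Assumption~\ref{a:decay}, there are deterministic vectors $\mbf a_{itj}$ with
\begin{align}
\label{eq:lin}
X_{it} = \sum_{j \ge 0} (1 + j)^{-\varsigma} x^{(j)}_{it}, \qquad x^{(j)}_{it} = \mbf a_{itj}^\top \mbf z_{t - j}, \qquad \vert \mbf a_{itj} \vert_2 \lesssim 1.
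\end{align}

\begin{lem}
\label{lem:basic}
The entries of $\E(\mbf X_{t - \ell} \mbf X_t^\top)$, $\bm\Gamma^{[k]}_\chi(\ell)$ and $\bm\Gamma^{[k]}_\xi(\ell)$ are $O((1 + \vert \ell \vert)^{-\varsigma})$. The entries of $\bm\Sigma^{[k]}_\chi(\omega)$ and their derivatives are $O(1)$, as are $\Vert \bm\Sigma^{[k]}_\xi(\omega) \Vert$ and $\Vert \bm\beta^{[k]} \Vert_1$. All bounds are uniform. In particular, $\Delta_{\chi, k} \lesssim p$ and $\vert \bm\Delta_{\xi, k} \vert_\infty \lesssim 1$.
\end{lem}

\begin{proof}
By~\eqref{eq:lin} and its analogues for $\bm\chi^{[k]}_t$ and $\bm\xi^{[k]}_t$, each covariance is at most a multiple of $\sum_j (1 + j)^{-\varsigma} (1 + j + \vert \ell \vert)^{-\varsigma} \lesssim (1 + \vert \ell \vert)^{-\varsigma}$. As $\varsigma > 2$, the claims on $\bm\Sigma^{[k]}_\chi$ follow. Omitting $k$, we have $\Vert \bm\Sigma_\xi(\omega) \Vert \le M_\vep (\sum_\ell \Vert \mbf D_\ell \Vert)^2 \lesssim 1$ because $\Vert \mbf D_\ell \Vert^2 \le \Vert \mbf D_\ell \Vert_1 \Vert \mbf D_\ell \Vert_\infty$. Finally, the recursion $\mbf A_\ell = \mbf D_\ell - \sum_{1 \le j < \ell} \mbf A_j \mbf D_{\ell - j}$ gives $1 + \Vert \bm\beta \Vert_1 \le 1 + \sum_{\ell \le d} \Vert \mbf A_\ell \Vert_\infty \le (1 + \Xi)^d$.
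\end{proof}

\begin{lem}
\label{lem:block}
Fix an interval $\mc J$ with $\vert \mc J \vert \le 4G$, a lag $\ell \ge 0$, and a partition of $\Z$ into consecutive blocks $B$ of length $w \in \{1, m\}$. Let $\tau = (G/w)^{2/\nu} \log G$ in case~(i) and $\tau = 1$ in case~(ii). For intervals $I \subset \mc J$ and $\vert l \vert \le m$, put
\[
P_{ii'}(I, l) = \sum_B \Big( \sum_{t \in B \cap I} e^{\iota t \omega_l} X_{i, t - \ell} \Big) \Big( \sum_{t \in B \cap I} e^{-\iota t \omega_l} X_{i't} \Big).
\]
Then $\vert P_{ii'}(I, l) - \E P_{ii'}(I, l) \vert \le Z_{ii'}(I, l) + R_i + R_{i'}$ for non-negative random variables such that $R_i$ does not depend on $(I, l)$ and
\begin{align}
\label{eq:zr}
\Vert Z_{ii'}(I, l) \Vert_r \lesssim \sqrt{r w \vert I \vert} + r w \tau \ \text{ uniformly in } r \ge 2, \qquad \Vert R_i \Vert_{\nu/2} \lesssim w\tau.
\end{align}
In case~(ii), $R_i = 0$.
\end{lem}

\begin{proof}
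By Minkowski's inequality, the conclusion is preserved under sums with summable weights. Expanding both factors by~\eqref{eq:lin}, we may therefore replace them with their $j$th and $j'$th terms, provided that our bounds are uniform in $(j, j')$. Then $P_{ii'} = w \sum_B U_B V_B$, where
\[
U_B = \frac{1}{\sqrt w} \sum_{t \in B \cap I} e^{\iota t \omega_l} x^{(j)}_{i, t - \ell}, \qquad
V_B = \frac{1}{\sqrt w} \sum_{t \in B \cap I} e^{-\iota t \omega_l} x^{(j')}_{i't}.
\]
At most $\vert I \vert/w + 2$ products are non-zero. The product $U_B V_B$ depends only on the $\mbf z_t$ with $t \in (B - \ell - j) \cup (B - j')$, and each of these sets meets at most four of the others. Greedy colouring thus splits the blocks into five classes, within each of which the products are independent.

In case~(ii), $U_B$ and $V_B$ are each the sum of a Gaussian linear form in $\mbf u$ and one in $\bm\vep$, with bounded variances. Hence $\Vert U_B V_B \Vert_k \lesssim k$, and \ref{i:bern} applied to each class proves the claim.

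In case~(i), \ref{i:nem} with $F = 1$, applied to $\mbf u$ and $\bm\vep$ separately, shows that $x^{(j)}_{it}$, $U_B$ and $V_B$ are bounded in $L^\nu$. So the truncated products $Y_B = U_B V_B \mathbb{I}\{\vert U_B V_B \vert \le \tau\}$ satisfy $\E \vert Y_B \vert^k \le \tau^{k - 2} \E \vert U_B V_B \vert^2 \lesssim \tau^{k - 2}$. By~\ref{i:bern} applied to each class, $Z_{ii'} = w \vert \sum_B (Y_B - \E Y_B) \vert$ obeys~\eqref{eq:zr}.

For the remainder, let $\bar U_B$ and $\bar V_B$ be the maxima of $\vert U_B \vert$ and $\vert V_B \vert$ over $(I, l)$. Then
\[
\sum_B \vert U_B V_B - Y_B \vert \le \sum_B \bar U_B^2 \, \mathbb{I}\{\bar U_B^2 > \tau\} + \sum_B \bar V_B^2 \, \mathbb{I}\{\bar V_B^2 > \tau\} =: W_i + W'_{i'}.
\]
Each maximum involves at most $w^2 (2m + 1)$ non-zero linear forms, so $\Vert \bar U_B \Vert_\nu \lesssim \sqrt{\log G}$ by~\ref{i:nem}. Only $O(G/w)$ blocks meet $\mc J$, whence $\sum_B \E \bar U_B^\nu \lesssim \tau^{\nu/2}$ and $\E W_i \le \tau^{1 - \nu/2} \sum_B \E \bar U_B^\nu \lesssim \tau$. The $\bar U_B$ are independent, so \ref{i:ros} gives $\Vert W_i \Vert_{\nu/2} \lesssim \tau$, and likewise for $W'_i$. Take $R_i = w \{ W_i + W'_i + \E(W_i + W'_i) \}$.
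\end{proof}

All sampling errors will be expressed through
\begin{align*}
\mbf Q_I(\omega) &= \vert I \vert \, \wh{\bm\Sigma}_x(\omega, I) - \sum_{t \in I} (\bm\Sigma_{\chi, t} + \bm\Sigma_{\xi, t})(\omega), &
\mbf F_I(\ell) &= \vert I \vert \, \wh{\bm\Gamma}_x(\ell, I) - \sum_{t \in I} (\bm\Gamma_{\chi, t} + \bm\Gamma_{\xi, t})(\ell).
\end{align*}
Define
\[
\phi_w(h, N) = \sqrt{w h \log(GN)} + b_w(N), \qquad
b_w(N) = \begin{cases} w (GN/w)^{2/\nu} \log^2 G & \text{in case (i)}, \\ w \log(GN) & \text{in case (ii)}. \end{cases}
\]
In both cases, $w \log(GN) \le w \tau \log(GN) \lesssim b_w(N)$. In case~(i), $b_1(N) \le b_m(N) \lesssim m (GN)^{2/\nu}$, because $m \asymp G^\beta$.

\begin{prop}
\label{prop:dev}
Take $H \ge 1$ deterministic intervals in $(0, n]$, each of length at most $4G$. With probability tending to one, for all their subintervals $I$, all $\vert l \vert \le m$ and all $\vert \ell \vert \le d$,
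\begin{gather*}
p^{-1} \Vert \mbf Q_I(\omega_l) \Vert \lesssim \phi_m(\vert I \vert, H) + \vert I \vert/m, \\
\vert \mbf Q_I(\omega_l) \vert_\infty \lesssim \phi_m(\vert I \vert, Hp) + \vert I \vert/m, \qquad
\vert \mbf F_I(\ell) \vert_\infty \lesssim \phi_1(\vert I \vert, Hp).
\end{gather*}
\end{prop}

\begin{proof}
{\it Bias.} The interval $I$ contains $O(1)$ change points. So for all but $O(\vert \ell \vert)$ of the $t \in I$, the point $t - \ell$ lies in $I$ and in the same segments as $t$. By Lemma~\ref{lem:basic} and $1 - K(\ell/m) \le \vert \ell \vert/m$, we get $\vert \E \mbf F_I(\ell) \vert_\infty \lesssim 1$ and
\[
\vert \E \mbf Q_I(\omega) \vert_\infty \lesssim \sum_{\ell \in \Z} (1 + \vert \ell \vert)^{-\varsigma} \Big( \vert \ell \vert + \frac{\vert I \vert \vert \ell \vert}{m} \Big) \lesssim 1 + \frac{\vert I \vert}{m}.
\]

{\it Fluctuation.} Among the $m$ partitions of $\Z$ into consecutive blocks of length $m$, the proportion in which $s$ and $t$ share a block is $K((t - s)/m)$. Therefore
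\begin{align}
\label{eq:bartlett}
2\pi \vert I \vert \, \wh{\bm\Sigma}_x(\omega, I) = \frac{1}{m} \sum_{\text{partitions}} \sum_B
\Big( \sum_{t \in B \cap I} e^{\iota t \omega} \mbf X_t \Big) \Big( \sum_{t \in B \cap I} e^{\iota t \omega} \mbf X_t \Big)^*.
\end{align}
Hence the entries of $\mbf Q_I - \E \mbf Q_I$ satisfy the conclusion of Lemma~\ref{lem:block} with $w = m$. For $\ell \ge 0$, those of $\mbf F_I - \E \mbf F_I$ satisfy it with $w = 1$, on applying the lemma to $I \cap (I + \ell)$. Negative lags follow by transposition.

Let $N = Hp$ and $r = 4\log(GN)$. Markov's inequality gives
\[
\p(Z > e \Vert Z \Vert_r) \le (GN)^{-4} \quad \text{and, in case (i),} \quad \p(R_i > b_w(N)) \lesssim N^{-1} \log^{-\nu/2} G.
\]
There are $O(HG^3p^2)$ variables $Z$ and $O(Hp)$ variables $R_i$, so a union bound and~\eqref{eq:zr} prove the two element-wise claims.

For the spectral norm, use $\Vert \cdot \Vert \le \vert \cdot \vert_2$ to get
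\[
\frac{1}{p} \Vert \mbf Q_I - \E \mbf Q_I \Vert \le \Big( \frac{1}{p^2} \sum_{i, i'} Z_{ii'}^2 \Big)^{1/2} + 2 \Big( \frac{1}{p} \sum_i R_i^2 \Big)^{1/2}.
\]
These two root mean squares again satisfy~\eqref{eq:zr}, by Minkowski's inequality in $L^{r/2}$ and $L^{\nu/4}$. There are only $O(HG^3)$ and $H$ of them, respectively, so the same union bound applies with $N = H$.
\end{proof}

We apply Proposition~\ref{prop:dev} to three families, omitting any that is empty. Two consist of the intervals $(\theta - 2G, \theta + 2G]$ around the change points of $\bm\chi_t$ and of $\bm\xi_t$, so that $H = K_\chi$ and $H = K_\xi$. The third consists of the intervals $(2jG, 2jG + 4G] \cap (0, n]$, $0 \le j < n/(2G)$. It has $H \le n/G$ and yields, for every $I \subset (0, n]$ with $\vert I \vert \le 2G$,
\begin{align}
\label{eq:global}
\Vert \mbf Q_I(\omega_l) \Vert \lesssim Gp\bar\psi, \qquad
\vert \mbf Q_I(\omega_l) \vert_\infty \vee \vert \mbf F_I(\ell) \vert_\infty \lesssim G (\vartheta_{n, p} \vee m^{-1}).
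\end{align}
In case~(ii), the first bound uses $\psi_n^2 \lesssim \psi_n$ and the second uses $\vartheta_{n, p}^2 \lesssim \vartheta_{n, p}$. From now on we work on the intersection of these three events, and {\it all remaining arguments are deterministic}.

Write $\nabla_v \mbf Q = G^{-1} (\mbf Q_{I_{v + G}} - \mbf Q_{I_v})$. As $\mbf Q$ involves no lag beyond $m$,
\begin{align}
\label{eq:add}
\mbf Q_{I \cup I'} = \mbf Q_I + \mbf Q_{I'} - \mbf Q_{I \cap I'} \quad \text{for intervals with } \vert I \cap I' \vert \ge m.
\end{align}
Let $c = a + G$ and $0 \le h \le G$. Splitting $(a, c + h]$ by~\eqref{eq:add} in two ways gives
\begin{align}
\label{eq:shift}
\mbf Q_{(a + h, c + h]} - \mbf Q_{(a, c]} = \mbf Q_{(c - m, c + h]} - \mbf Q_{(c - m, c]} - \mbf Q_{(a, a + h + m]} + \mbf Q_{(a + h, a + h + m]}.
\end{align}
Thus, if $\vert v - \theta \vert = h$, then $G(\nabla_v \mbf Q - \nabla_\theta \mbf Q)$ is a signed sum of eight terms $\mbf Q_I$ with $\vert I \vert \le h + m$ and $I \subset (\theta - G - h, \theta + G + h]$. The same holds for $\mbf F$, with $d$ in place of $m$.

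\begin{lem}
\label{lem:peak}
In any normed space, let $\mbf S_\theta = \bm\Delta + \mbf N_\theta$ and $\mbf S_v = (1 - h/G) \bm\Delta + \mbf N_v$, where $0 \le h \le G$ and $\tn{\mbf N_\theta} \vee \tn{\mbf N_v} \le \gamma$. If $\tn{\mbf S_v} \ge \tn{\mbf S_\theta}$, then
\[
h \tn{\bm\Delta} \le 2G\gamma \qquad \text{and} \qquad h (\tn{\bm\Delta} - 2\gamma) \le G \tn{\mbf N_v - \mbf N_\theta}.
\]
\end{lem}

\begin{proof}
The first claim follows from $\tn{\bm\Delta} - \gamma \le (1 - h/G) \tn{\bm\Delta} + \gamma$. For the second, take norms in
\[
\mbf S_v = (1 - h/G) \mbf S_\theta + (h/G) \mbf N_\theta + (\mbf N_v - \mbf N_\theta)
\]
to obtain $(h/G)(\tn{\mbf S_\theta} - \gamma) \le \tn{\mbf N_v - \mbf N_\theta}$, and use $\tn{\mbf S_\theta} \ge \tn{\bm\Delta} - \gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

We omit the subscript $\chi$ from $\theta_{\chi, k}$, $\bm\Delta_{\chi, k}$, $\Delta_{\chi, k}$ and $T_{\chi, v}$. For matrix-valued functions on $\{\omega_0, \ldots, \omega_m\}$, let $\tn{\cdot}$ be the largest spectral norm. Then $T_v = \tn{\mbf S_v}$ with $\mbf S_v = \wh{\bm\Sigma}_x(\cdot, I_{v + G}) - \wh{\bm\Sigma}_x(\cdot, I_v)$. By Assumption~\ref{a:space},
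\[
\mbf S_v = \begin{cases}
(1 - \vert v - \theta_k \vert/G) \bm\Delta_k + \mbf N_v & \text{if } \vert v - \theta_k \vert \le G \text{ for some } 1 \le k \le K_\chi, \\
\mbf N_v & \text{otherwise},
\end{cases}
\]
where $\mbf N_v = \nabla_v \mbf Q + G^{-1} (\sum_{t \in I_{v + G}} \bm\Sigma_{\xi, t} - \sum_{t \in I_v} \bm\Sigma_{\xi, t})$.

By~\eqref{eq:global} and Lemma~\ref{lem:basic}, $\gamma := \max_v \tn{\mbf N_v} \lesssim p\bar\psi$. The function $\Vert \bm\Delta_k(\omega) \Vert$ is even and $O(p)$-Lipschitz, so $\Delta_k - \tn{\bm\Delta_k} \lesssim p/m$. Put $\epsilon = \epsilon_0 \wedge (1 - \eta_\chi)$. For large $M$, the condition on $\kappa$ then gives
\begin{align}
\label{eq:snr}
3\gamma \le \epsilon\kappa, \qquad \tn{\bm\Delta_k} \ge 2\kappa \vee (\Delta_k/2), \qquad \Delta_k \ge 6Mp\bar\psi.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:one}~(a)]
Let $\mc C_k = \{v: \vert v - \theta_k \vert \le G, \, T_v > \kappa\}$. By~\eqref{eq:snr}, $\theta_k \in \mc C_k$ and the initial set $\mc I$ is the union of the $\mc C_k$. Call a maximiser of $T_v$ over $\mc C_k$ a {\it $k$-peak}. For a $k$-peak $v$ with $h = \vert v - \theta_k \vert$, Lemma~\ref{lem:peak} gives $h \tn{\bm\Delta_k} \le 2G\gamma$, so $h \le \epsilon G$. This has three consequences.
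\begin{enumerate}[noitemsep, label = (\arabic*)]
\item The interval $(v - G, v + G]$ covers $\mc C_k$. Indeed, a point $v' \in \mc C_k$ outside it would have $\vert v' - \theta_k \vert \ge G - h$, and so $T_{v'} \le (h/G) \tn{\bm\Delta_k} + \gamma \le 3\gamma \le \kappa$.
\item This interval contains no $k'$-peak with $k' \ne k$, since such a peak is at distance at least $2G - 2\epsilon G > G$ from $v$.
\item If $v$ is a candidate, it is accepted. Indeed, $\vert v' - v \vert \le \eta_\chi G$ implies $\vert v' - \theta_k \vert \le G$, and so $T_{v'}(\omega(v)) \le T_{v'} \le T_v$.
\end{enumerate}
Suppose that all candidates so far have been peaks. By~(1), the next one lies in some $\mc C_k$ that has not yet supplied a candidate. By~(2), the $k$-peaks are still in $\mc I$, so the candidate is one of them. Also by~(2), $\mc I$ is not exhausted before every $\mc C_k$ has supplied a candidate. By~(3), the output is exactly one $k$-peak for each $k$.
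\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}~(b)]
Let $h = \vert v - \theta_k \vert \le G$. Apply Proposition~\ref{prop:dev} to the eight terms from~\eqref{eq:shift}, and note that $\phi_m(h + m, N) + 1 \lesssim \phi_m(h, N)$ and $\Vert \bm\Sigma_{\xi, t} \Vert \lesssim 1$. This gives
\begin{align}
\label{eq:incr}
G \tn{\mbf N_v - \mbf N_{\theta_k}} \lesssim p \, \phi_m(h, K_\chi) + h (p/m + 1).
\end{align}
At $v = \wh\theta_k$, Lemma~\ref{lem:peak} and~\eqref{eq:snr} bound the left side from below by $h\Delta_k/4$. The last term on the right is at most $h\Delta_k/(3M)$, and is absorbed for large $M$. With $\delta_k = \Delta_k/p \lesssim 1$, we are left with $h\delta_k \lesssim \phi_m(h, K_\chi)$, that is,
\begin{align}
\label{eq:rate:one}
\vert \wh\theta_k - \theta_k \vert \lesssim \delta_k^{-2} m \log(G K_\chi) + \delta_k^{-1} b_m(K_\chi).
\end{align}
The right side is $\lesssim \delta_k^{-2} b_m(K_\chi) \lesssim \rho^{[k]}_{n, p}$.
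\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{lem}
\label{lem:trunc}
Let $\mbf A$ and $\wh{\mbf A} = \mbf A + \mbf E_1 + \mbf E_2$ be positive semi-definite $p \times p$ matrices. Suppose that $\mbf A$ has rank $q$, that its non-zero eigenvalues are at least $\alpha p$, and that $\vert \mbf A \vert_\infty \vee \Vert \mbf E_2 \Vert \lesssim 1$. Then $\vert [\wh{\mbf A}]_q - \mbf A \vert_\infty \lesssim \delta := \vert \mbf E_1 \vert_\infty + p^{-1/2}$.
\end{lem}

\begin{proof}
The largest entry of a positive semi-definite matrix is on its diagonal, so $\vert [\wh{\mbf A}]_q \vert_\infty \le \vert \wh{\mbf A} \vert_\infty \lesssim 1 + \delta$. We may therefore assume that $\delta$ is below a small constant. The rows and columns of $\mbf E = \wh{\mbf A} - \mbf A$ have Euclidean norm $O(\delta\sqrt p)$, and those of $\mbf A$ and $\wh{\mbf A}$ have norm $O(\sqrt p)$. In particular $\vert \mbf E \vert_2 \lesssim \delta p$. By Weyl's inequality, $q$ eigenvalues of $\wh{\mbf A}$ exceed $3\alpha p/4$ and the others are below $\alpha p/4$.

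Let $f(x) = 0$ for $x \le \alpha p/4$ and $f(x) = 1/x$ for $x \ge 3\alpha p/4$, with linear interpolation in between. Then $\vert f \vert \lesssim p^{-1}$, and $f$ is $O(p^{-2})$-Lipschitz. For eigenpairs $(x, \mbf g)$ of $\wh{\mbf A}$ and $(y, \mbf h)$ of $\mbf A$,
\[
\mbf g^* (f(\wh{\mbf A}) - f(\mbf A)) \mbf h = (f(x) - f(y)) \, \mbf g^* \mbf h \quad \text{and} \quad \mbf g^* \mbf E \mbf h = (x - y) \, \mbf g^* \mbf h.
\]
Summing squared moduli over two orthonormal eigenbases gives $\vert f(\wh{\mbf A}) - f(\mbf A) \vert_2 \lesssim p^{-2} \vert \mbf E \vert_2 \lesssim \delta/p$. Since $[\wh{\mbf A}]_q = \wh{\mbf A} f(\wh{\mbf A}) \wh{\mbf A}$ and $\mbf A = \mbf A f(\mbf A) \mbf A$,
\[
[\wh{\mbf A}]_q - \mbf A = \mbf E f(\wh{\mbf A}) \wh{\mbf A} + \mbf A (f(\wh{\mbf A}) - f(\mbf A)) \wh{\mbf A} + \mbf A f(\mbf A) \mbf E.
\]
An entry of each product is at most a row norm times a spectral norm times a column norm, which is $O(\delta)$.
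\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $I = \wh I^{[k]}$. By Theorem~\ref{thm:one}, $\vert I \vert \ge G$, and only $O(\rho)$ points of $I$ lie outside the $k$th true segment. At each $\omega_l$,
\[
\wh{\bm\Sigma}_x(\cdot, I) - \bm\Sigma^{[k]}_\chi =
\underbrace{\frac{1}{\vert I \vert} \mbf Q_I + \frac{1}{\vert I \vert} \sum_{t \in I} (\bm\Sigma_{\chi, t} - \bm\Sigma^{[k]}_\chi)}_{\mbf E_1}
+ \underbrace{\frac{1}{\vert I \vert} \sum_{t \in I} \bm\Sigma_{\xi, t}}_{\mbf E_2}.
\]
By~\eqref{eq:add}, $\mbf Q_I$ is a signed sum of $O(\vert I \vert/G)$ terms $\mbf Q_{I'}$ with $\vert I' \vert \le 2G$. So~\eqref{eq:global} and Lemma~\ref{lem:basic} give $\vert \mbf E_1 \vert_\infty \lesssim \zeta$ and $\Vert \mbf E_2 \Vert \lesssim 1$. The matrix $\wh{\bm\Sigma}_x(\omega_l, I)$ is positive semi-definite by~\eqref{eq:bartlett}, so Lemma~\ref{lem:trunc} yields $\vert [\wh{\bm\Sigma}_x(\omega_l, I)]_{q_k} - \bm\Sigma^{[k]}_\chi(\omega_l) \vert_\infty \lesssim \zeta$. It remains to note that
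\[
\frac{2\pi}{2m + 1} \sum_{\vert l \vert \le m} \bm\Sigma^{[k]}_\chi(\omega_l) e^{\iota \omega_l \ell} = \sum_{j \in \Z} \bm\Gamma^{[k]}_\chi(\ell + j(2m + 1)),
\]
where the terms with $j \ne 0$ contribute $O(m^{-\varsigma})$ to each entry.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

We now write $\theta_k = \theta_{\xi, k}$ and $\delta_k = \vert \bm\Delta_{\xi, k} \vert_\infty$. Let $\wt{\mbf F}_I = \mbf F_I + \sum_{t \in I} (\bm\Gamma_{\chi, t} - \wh{\bm\Gamma}_{\chi, t})$. Call $t$ {\it misassigned} if its true and estimated segments for $\bm\chi_t$ have different indices. By Theorem~\ref{thm:two} and Lemma~\ref{lem:basic}, for $\vert \ell \vert \le d$,
\begin{align}
\label{eq:mis}
\vert \wt{\mbf F}_I(\ell) - \mbf F_I(\ell) \vert_\infty \lesssim \vert I \vert \zeta + \#\{t \in I: t \text{ is misassigned}\}.
\end{align}
A window $I_v$ has $O(\rho)$ misassigned points. Hence, by~\eqref{eq:global}, for large $M$ and all $v$,
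\begin{align}
\label{eq:acv}
\Big\vert \wh{\bm\Gamma}_\xi(\ell, I_v) - \frac{1}{G} \sum_{t \in I_v} \bm\Gamma_{\xi, t}(\ell) \Big\vert_\infty = \frac{1}{G} \vert \wt{\mbf F}_{I_v}(\ell) \vert_\infty \le M\zeta.
\end{align}
The map from the ACV matrices to $\bbG \bm\beta - \bbg$ is linear, and it inflates $\vert \cdot \vert_\infty$ by a factor of at most $1 + \Vert \bm\beta \Vert_1$. Let $\bbG_v$ and $\bbg_v$ be formed from $G^{-1} \sum_{t \in I_v} \bm\Gamma_{\xi, t}$. Then
\begin{align}
\label{eq:yw}
\vert (\wh\bbG_v \bm\beta - \wh\bbg_v) - (\bbG_v \bm\beta - \bbg_v) \vert_\infty \le \lambda \quad \text{whenever } \Vert \bm\beta \Vert_1 \le \max_j \Vert \bm\beta^{[j]} \Vert_1.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:three}~(a)]
We show by induction that iteration $k \le K_\xi + 1$ starts with $\theta_{k - 1} + G \le v_\circ \le \theta_k$. This is true for $k = 1$. If it is true for $k$, then $I_{v_\circ}$ lies in segment $k - 1$, so $\bm\beta^{[k - 1]}$ is feasible by~\eqref{eq:yw}. The $\ell_1$-minimisation separates over columns, whence $\Vert \wh{\bm\beta} \Vert_1 \le \Vert \bm\beta^{[k - 1]} \Vert_1$. So~\eqref{eq:yw} also applies to $\wh{\bm\beta}$, and
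\[
\vert \bbG^{[k - 1]} (\wh{\bm\beta} - \bm\beta^{[k - 1]}) \vert_\infty \le 2\lambda.
\]
For $v_\circ \le v \le \theta_k - G$, both windows lie in segment $k - 1$, so $T_{\xi, v}(\wh{\bm\beta}) \le 2\lambda < \pi_{n, p}$. If $k = K_\xi + 1$, the algorithm therefore stops.

Otherwise, for $\vert v - \theta_k \vert \le G$, \eqref{eq:yw} gives $T_{\xi, v}(\wh{\bm\beta}) = \vert (1 - \vert v - \theta_k \vert/G) \wt{\bm\Delta} + \mbf N_v \vert_\infty$. Here $\mbf N_v$ is the image of $-\nabla_v \wt{\mbf F}$ under the linear map above, so that $\vert \mbf N_v \vert_\infty \le 2\lambda$, and
\begin{align*}
\wt{\bm\Delta} &= \bbG^{[k - 1]} (\wh{\bm\beta} - \bm\beta^{[k - 1]}) - \bbG^{[k]} (\wh{\bm\beta} - \bm\beta^{[k]}) \\
&= \bm\Delta_{\xi, k} + \big( \mbf I - \bbG^{[k]} (\bbG^{[k - 1]})^{-1} \big) \bbG^{[k - 1]} (\wh{\bm\beta} - \bm\beta^{[k - 1]}).
\end{align*}
By Assumption~\ref{a:size}, $\vert \wt{\bm\Delta} \vert_\infty = (1 + o(1)) \delta_k$ and $\lambda = o(\delta_k)$, uniformly in $k$. Thus $T_{\xi, \theta_k}(\wh{\bm\beta}) > \pi_{n, p}$, and $\check\theta \in (\theta_k - G, \theta_k]$. The search interval $[\check\theta, \check\theta + G]$ contains $\theta_k$ and lies within distance $G$ of it. Lemma~\ref{lem:peak} now gives
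\[
\vert \wh\theta_k - \theta_k \vert \le 4G\lambda / \vert \wt{\bm\Delta} \vert_\infty \le (\epsilon_0 \wedge \eta_\xi) G.
\]
The next $v_\circ$ therefore lies in $[\theta_k + G, \theta_k + 2G]$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}~(b)]
We may assume that $h = \vert \wh\theta_k - \theta_k \vert \ge 1$. The errors of both stages are below $G/2$, so $(\theta_k - G - h, \theta_k + G + h]$ contains no misassigned point. The identity~\eqref{eq:shift} holds for $\wt{\mbf F}$ with $d$ in place of $m$. By Lemma~\ref{lem:peak}, Proposition~\ref{prop:dev}, \eqref{eq:mis} and $\Vert \wh{\bm\beta} \Vert_1 \lesssim 1$,
\[
h\delta_k \lesssim G \vert \mbf N_{\wh\theta_k} - \mbf N_{\theta_k} \vert_\infty \lesssim \phi_1(h, K_\xi p) + h\zeta.
\]
The last term is $o(h\delta_k)$, so
\begin{align}
\label{eq:rate:two}
\vert \wh\theta_k - \theta_k \vert \lesssim \delta_k^{-2} \log(G K_\xi p) + \delta_k^{-1} b_1(K_\xi p).
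\end{align}
Since $\delta_k \lesssim 1$ and $2/\nu < 2/(\nu - 2)$, the right side is $\lesssim \varrho^{[k]}_{n, p}$.
\end{proof}

\section{Further discussions on the conditions}
\label{sec:ex}

We justify the three items of Remark~\ref{rem:read}. In each example, $u_t$ is scalar, $\{u_t\}$ and $\{\bm\vep_t\}$ are independent and Gaussian, and $\mbf 1$ is the vector of ones.

\subsection{The endpoint $\eta_\chi = 1$}

The parameter $\eta_\chi$ matters only in step~(3) of the proof of Theorem~\ref{thm:one}~(a). With $\epsilon = \epsilon_0$, that step also holds for $\eta_\chi = 1$ if the segments of $\bm\chi_t$ have length at least $(2 + \epsilon_0) G$, since the additional points $v'$ then have $T_{v'} \le \gamma$. At spacing exactly $2G$, a large change can mask a small one.

Let $G$ be a twelfth power, $p = G$, $m = G^{1/3}$ and $\mbf X_t = \sigma_t u_t \mbf 1 + \bm\vep_t$. Let $\sigma_t^2$ run through the values $2$, $1$, $1 + G^{-1/4}$, holding each for $2G$ steps, and repeat this cycle $G^A + 1$ times for a fixed integer $A$. The small changes have size $G^{3/4}/(2\pi)$, while $p\bar\psi \asymp G^{2/3} \sqrt{\log G}$. The assumptions of CMEF thus hold, and the candidates are the peaks.

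Let $\theta$ be one of the first $G^A$ small changes. Suppose that its candidate $v$ has $\vert v - \theta \vert > 2G^{3/4}$. At $v + G$ or $v - G + 1$, the neighbouring large change then raises the statistic to at least $(2 - o(1)) G^{3/4}/(2\pi)$ at every frequency. So $v$ is rejected and $\theta$ is missed.

By~\eqref{eq:incr}, $T_v \le T_\theta + o(G^{7/12})$ whenever $\vert v - \theta \vert \le 2G^{3/4}$. It therefore suffices that
\begin{align}
\label{eq:bad}
T_{\theta + h} \ge T_\theta + G^{7/12}, \qquad h = G^{5/6},
\end{align}
for some such $\theta$. These $G^A$ events are independent. We show that each has probability at least $G^{-A'}$, with $A'$ not depending on $A$. Any $A > A'$ then gives $\p(\wh K_\chi < K_\chi) \to 1$.

Condition on the data in $(\theta - G, \theta + G]$. With probability at least $1/2$, they satisfy the bounds of Proposition~\ref{prop:dev} with $H = 1$. Then $T_\theta = \mbf g^* \mbf S_\theta(\omega) \mbf g$ for some $\omega = \omega_l$ and a unit vector $\mbf g$ with $\vert \mbf g^* \mbf 1 \vert^2 \ge p/2$. With $J = (\theta + G, \theta + G + h]$, \eqref{eq:shift} gives
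\[
T_{\theta + h} - T_\theta \ge G^{-1} \mbf g^* \mbf Q_J(\omega) \mbf g + \Lambda - C G^{7/12} \sqrt{\log G},
\]
where $\Lambda$ collects the products with exactly one time index in $J$.

The first term is a centred Gaussian quadratic form. Its weight matrix, with entries $K((t - s)/m) e^{-\iota (t - s) \omega}$, is positive semi-definite, has spectral norm at most $m$, and has squared Frobenius norm of order $mh$. The term can thus be written as $\sum_j a_j (Z_j^2 - 1)$ with independent standard normal $Z_j$, $0 \le a_j \lesssim m$ and $\sum_j a_j^2 \gtrsim mh = G^{7/6}$.

Split this sum into $L = \lceil C' \log G \rceil$ groups, each of variance $\gtrsim G^{7/6}/L$. By the Berry--Esseen theorem, each group exceeds its standard deviation with probability at least $1/10$. For large $C'$, the sum then exceeds $(C + 1) G^{7/12} \sqrt{\log G}$ with probability at least $10^{-L}$. Changing the sign of $(\mbf X_t)_{t \in J}$ preserves the sum and reverses $\Lambda$. So~\eqref{eq:bad} has probability at least $10^{-L}/4$, as required.

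\subsection{The norm in Assumption~\ref{a:size}}

Let $n = 4G$, $p = G$, $m \asymp G^{1/3}$, $\bm\chi_t = u_t \mbf 1$, $d = 1$ and $\theta_{\xi, 1} = 2G$. Then $\zeta \to 0$ and $s = \lfloor 1/\zeta \rfloor \le \sqrt p$. With the standard basis vectors $\mbf e_i$, put $\mbf y = s^{-1/2} (\mbf e_2 + \ldots + \mbf e_{s + 1})$ and $\mbf b = \zeta \sqrt s \, (\mbf y + \mbf e_1/2)$, and take
\begin{align*}
\mbf A^{[0]}_1 &= \mbf e_p \mbf b^\top, & \bm\Gamma^{[0]} &= \big( \mbf I + (\mbf e_1 \mbf y^\top + \mbf y \mbf e_1^\top)/2 \big)^{-1}, \\
\mbf A^{[1]}_1 &= \mbf O, & \bm\Gamma^{[1]} &= \bbG^{[1]} = \bbG^{[0]} + \mbf e_1 \mbf e_1^\top.
\end{align*}
Since $\vert \mbf b \vert_1 \le 3/2$ and $(\mbf A^{[0]}_1)^2 = \mbf O$, Assumption~2.2 of CMEF holds. Moreover,
\[
\bbG^{[0]} = \bm\Gamma^{[0]} + (\mbf b^\top \bm\Gamma^{[0]} \mbf b) \, \mbf e_p \mbf e_p^\top, \qquad
\bbg^{[0]} = \zeta \sqrt s \, \mbf y \mbf e_p^\top, \qquad
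\bm\Delta_{\xi, 1} = -\mbf b \mbf e_p^\top.
\]
Hence $\Vert \bbG^{[1]} (\bbG^{[0]})^{-1} \Vert_1 \le 5/2$ and $\vert \bm\Delta_{\xi, 1} \vert_\infty \ge \zeta\sqrt s/2 \gg \lambda$, so the column sum version of Assumption~\ref{a:size} is met.

However, $\vert \bbg^{[0]} \vert_\infty = \zeta$ and $\bbg^{[1]} = \mbf O$. The derivation of~\eqref{eq:acv} gives $\max_v \vert \wh\bbg_v \vert_\infty \lesssim \zeta$, so $\max_v \vert \wh\bbg_v \vert_\infty \le \lambda$ for all large $M$. Then $\wh{\bm\beta} = \mbf O$ and $T_{\xi, v}(\wh{\bm\beta}) \le 2\lambda < \pi_{n, p}$ for every $v$. The change is missed with probability tending to one.

\subsection{Diverging rates under Gaussianity}

Let $\mbf X_t = u_t \mbf 1 + \bm\vep_t$ and $\log n \gg mG$, so that $\psi_n \to \infty$. Put $y_t = \mbf 1^\top \mbf X_t/p$. Averaging $\mbf 1^\top \mbf S_v(\omega_l) \mbf 1$ over $\vert l \vert \le m$ removes the non-zero lags, so
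\[
T_{\chi, v} \ge \frac{p}{2\pi G} \Big( \sum_{t \in I_{v + G}} y_t^2 - \sum_{t \in I_v} y_t^2 \Big).
\]
Among $v = G, 3G, 5G, \ldots$, choose the one with the largest first sum. That sum exceeds $\log n$ with probability tending to one. The second sum is independent of the choice, and is $O_p(G)$. Hence $T_{\chi, v} \gtrsim p \log(n)/G \gg p\bar\psi$, and the admissible threshold $\kappa = 3Mp\bar\psi$ produces a spurious change point for every fixed $M$.

\end{document}
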